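# TWO-SIDED WORST-CASE BOUNDS FOR THE SINGULAR SUBSPACES OF AN APPROXIMATE TRUNCATED SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the singular subspaces of an approximate truncated singular value decomposition, such as the Kronecker summation approximation of Garvey, Meng and Nagy. Their main theorem bounds the largest canonical angle in terms of the norms of three matrix blocks, and it requires a gap. We allow a separate bound on each singular value and determine the worst-case subspace error in every unitarily invariant norm, up to absolute constants, with no gap or smallness assumption. The main tool is a majorization inequality in which each term has its own gap and depends only logarithmically on a small gap. When there is a gap and the off-diagonal blocks are constrained only in norm, we also find the exact worst case of every individual angle. For angles below $\pi/4$, we give attainable bounds for the pseudoinverse and the regularized solution that do not involve the condition number.

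## 1. Introduction

Image restoration and other discretized ill-posed problems ask for an estimate of $\mathbf x$ given $\mathbf d=K\mathbf x+\mathbf e$. Here $\mathbf e$ is noise, and the singular values $\sigma_1\ge\dots\ge\sigma_N$ of $K\in\mathbb R^{N\times N}$ decay gradually. Splitting a singular value decomposition (SVD) after $k$ terms,
$$
K=U_k\Sigma_kV_k^T+U_0\Sigma_0V_0^T, \tag{1.1}
$$
gives the truncated SVD (TSVD) operator $K_{\rm TSVD}=U_k\Sigma_kV_k^T$ and the regularized solution $\mathbf x_{\rm TSVD}=K_{\rm TSVD}^\dagger\mathbf d$.

For large $N$ one must use approximate singular vectors. Garvey, Meng and Nagy [7] use Kronecker products to construct orthogonal matrices $\widehat U=[\widehat U_k\ \widehat U_0]$ and $\widehat V=[\widehat V_k\ \widehat V_0]$ such that
$$
K=\widehat U\begin{bmatrix}\widehat\Sigma_k&B\\ C&D\end{bmatrix}\widehat V^T, \tag{1.2}
$$
and they replace $K_{\rm TSVD}$ by $\widehat K_{\rm TSVD}=\widehat U_k\widehat\Sigma_k\widehat V_k^T$. Let $\theta_1\ge\dots\ge\theta_k$ be the canonical angles between the ranges of $U_k$ and $\widehat U_k$. Their main result [7, Theorem 3.1] is
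$$
\sin\theta_1=\|U_k^T\widehat U_0\|\le\frac{\sigma_k\|C\|+\|B\|\,\|D\|}{\sigma_k^2-\|D\|^2}, \tag{1.3}
$$
together with its analogue for the right singular vectors. It is valid when $\sigma_k>\|D\|$.

This hypothesis is restrictive for ill-posed problems, and it fails in the experiments of [7] once $k$ is moderately large. Even when it holds, one small gap can make (1.3) uninformative although most of the $k$ angles are small. Our purpose is to find out what the singular values of $K$, $B$, $C$ and $D$ imply about all the angles.

Write $s_j(\cdot)$ for the $j$th largest singular value, and let
$$
\psi(y)=\min\{1,y\}+\log_+y,\qquad \log_+y=\log\max\{1,y\}.
$$
We show that if $\sigma_k>\|D\|$, then for every $m\le k$,
$$
\sum_{j=1}^m\sin\theta_j\le\sum_{j=1}^m\left[\psi\!\left(\frac{\sigma_{k+1-j}\,s_j(C)}{\sigma_{k+1-j}^2-s_j(D)^2}\right)+\psi\!\left(\frac{s_j(B)\,s_j(D)}{\sigma_{k+1-j}^2-s_j(D)^2}\right)\right]. \tag{1.4}
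$$
Since $\psi(y)\le y$, the case $m=1$ contains (1.3). Each further term has its own gap, and a small gap costs only its logarithm. Theorem 3.4 proves (1.4) in a form that also applies when $\sigma_k\le\|D\|$, after some of the largest angles are omitted.

This inequality leads to our main result, Theorem 3.6. Given arbitrary positive lower bounds on $\sigma_1,\dots,\sigma_k$ and arbitrary upper bounds on the singular values of $B$, $C$ and $D$, with $N\ge2k$, it gives an explicit vector $h$. In every unitarily invariant norm, the worst-case norm of $(\sin\theta_j)$ lies between $1/40$ and $10$ times the norm of $h$. No gap is assumed.

Two exact results complement this. Theorem 3.3 gives the best possible form of (1.3), and a bound on each $\theta_j$ that is best possible when there is a gap and $B$, $C$ are constrained only in norm. Theorem 3.7 removes $\sigma_1$ from the pseudoinverse and solution bounds of [7], provided the angles are not too large.

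Section 2 fixes the setting, and Section 3 contains the theorems and proofs. Examples follow in Section 4, and earlier work is discussed in Section 5.

## 2. Kronecker Sum Decomposition

Let $N=n^2$. The decomposition of Van Loan and Pitsianis [13] writes $K=\sum_{i=1}^RA_i\otimes A_i'$, with terms given by the SVD of a rearrangement of $K$. The method of [7] takes the SVD of the dominant term $K_1=A_1\otimes A_1'$ and sorts it. It then rotates the first $k$ left and right singular vectors so that the corresponding block of $K$ becomes $\widehat\Sigma_k=\operatorname{diag}(\widehat\sigma_1,\dots,\widehat\sigma_k)$. This yields (1.2). In the notation of [7], $B=\widehat W_{12}$, $C=\widehat W_{21}$ and $D=\widehat\Sigma_0+W_{22}$.

Like (1.3), our theorems hold for every factorization (1.2). We assume $N\ge2k$. For upper bounds this is no restriction, since zero rows and columns can be appended.

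The *data* are numbers $0<a_1\le\dots\le a_k$ and three nonincreasing nonnegative sequences $(b_j)$, $(c_j)$, $(d_j)$ of length $k$. Let $\mathcal K$ be the class of matrices with factorizations (1.1) and (1.2) such that
$$
\sigma_{k+1-j}\ge a_j,\quad s_j(B)\le b_j,\quad s_j(C)\le c_j,\quad s_j(D)\le d_j\qquad(1\le j\le k). \tag{2.1}
$$
We say that there is a *gap* if $a_1>d_1$. If $\sigma_k=\sigma_{k+1}$, any choice of (1.1) is allowed.

We have $\sin\theta_j=s_j(\widehat U_0^TU_k)$. Results for the right singular subspaces follow by transposition, which exchanges $b_j$ and $c_j$. The symbol $\|\cdot\|$ denotes the spectral norm. For a unitarily invariant norm and a vector $h$, we write $\|h\|_{\rm ui}$ for the norm of $\operatorname{diag}(h)$.

### 2.1. Time Complexity Analysis

Admissible data can be computed without the SVD of $K$.

- If $\widehat\sigma_k>0$, we may take $a_j=\widehat\sigma_{k+1-j}$, because $\widehat\Sigma_k$ is a submatrix of $\widehat U^TK\widehat V$.
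- By Weyl's inequality, we may take $d_j=s_{k+j}(K_1)+\sum_{i\ge2}\|A_i\|\,\|A_i'\|$.
- The singular values of $B$ and $C$ are obtained from $BB^T=\widehat U_k^TKK^T\widehat U_k-\widehat\Sigma_k^2$ and $C^TC=\widehat V_k^TK^TK\widehat V_k-\widehat\Sigma_k^2$.

Both $KK^T$ and $K^TK$ are sums of $R^2$ Kronecker products. Compressing one of these to the leading singular vectors of $K_1$ takes $O(n^3+k^2)$ operations. The total cost is therefore $O(R^2(n^3+k^2)+k^3)$.

### 2.2. Singular Value Inequalities

For nonincreasing nonnegative sequences, $y\prec_{\log}z$ means that $\prod_{j\le i}y_j\le\prod_{j\le i}z_j$ for all $i$. We use Cauchy interlacing and the following classical facts [2, Chapters II–IV].

- **(F1)** (Weyl) $s_{i+j-1}(X+Y)\le s_i(X)+s_j(Y)$ and $s_{i+j-1}(XY)\le s_i(X)s_j(Y)$. For square $X$, $|\det(I+X)|\le\prod_j(1+s_j(X))$.
- **(F2)** (Horn, Weyl) $(s_j(XY))\prec_{\log}(s_j(X)s_j(Y))$. If $y\prec_{\log}z$, the function $f$ is continuous and nondecreasing on $[0,z_1]$, and $f(e^t)$ is convex, then $\sum_{j\le i}f(y_j)\le\sum_{j\le i}f(z_j)$ for all $i$.
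- **(F3)** (Rotfel'd) If $f:[0,\infty)\to[0,\infty)$ is concave and $f(0)=0$, then $X\mapsto\sum_jf(s_j(X))$ is subadditive on square matrices.
- **(F4)** (Ky Fan) If $y,z$ are nonincreasing and nonnegative and $\sum_{j\le i}y_j\le\sum_{j\le i}z_j$ for all $i$, then $\|y\|_{\rm ui}\le\|z\|_{\rm ui}$.

The function $\psi$ satisfies the hypotheses of both (F2) and (F3).

## 3. Approximation Quality

All our subspace bounds start from the two coupled equations behind (1.3). We first remove $p$ singular directions of $K$ and $q$ singular directions of $D$, which widens the gap.

**Lemma 3.1.** *Consider a member of $\mathcal K$. Let $p,q\ge0$ with $p+q<k$, and let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_{k-p})$. There are matrices $X,Y,R_1,R_2,D'$ with $\|X\|,\|Y\|\le1$ such that*
$$
X\Sigma=R_1+D'Y,\qquad Y\Sigma=R_2+D'^TX, \tag{3.1}
$$
*and, for $j\le k-p-q$,*
$$
s_j(R_1)\le c_j,\quad s_j(R_2)\le b_j,\quad s_j(D')\le d_{q+j},\quad \sin\theta_{p+q+j}\le s_j(X).
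$$
*Moreover, every unit vector $z$ satisfies*
$$
\|R_1z\|\le c_1\sqrt{1-\|Yz\|^2},\qquad\|R_2z\|\le b_1\sqrt{1-\|Xz\|^2}. \tag{3.2}
$$

*Proof.* Let $U',V'$ consist of the first $k-p$ columns of $U_k,V_k$. Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto the complements of the first $q$ left and right singular vectors of $D$, respectively. Put $D'=\Pi D=D\Pi'$ and
$$
X=\Pi\widehat U_0^TU',\quad Y=\Pi'\widehat V_0^TV',\quad R_1=\Pi C\widehat V_k^TV',\quad R_2=\Pi'B^T\widehat U_k^TU'.
$$
Multiplying $KV'=U'\Sigma$ by $\Pi\widehat U_0^T$, and $K^TU'=V'\Sigma$ by $\Pi'\widehat V_0^T$, gives (3.1). The matrix $\widehat U_0^TU_k-[X\ \ 0]$ has rank at most $p+q$, so (F1) gives the bound on the sines. The other singular value bounds are immediate. Finally, (3.2) follows from $\|\widehat V_k^TV'z\|^2+\|Yz\|^2\le1$ and its analogue for $U'$. ∎

### 3.1. Individual Angles

For $a>0$ and $b,c,d\ge0$, put $\gamma=a^2-d^2$ and define
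$$
\Phi(a,b,c,d)=\begin{cases}\min\{1,\sqrt{c^2+d^2}/a\}&\text{if }a^2d^2\le(b^2+d^2)(c^2+d^2),\\[2pt] t/\sqrt{1+t^2}&\text{otherwise,}\end{cases}
$$
where
$$
t=\frac1\gamma\left(bd+ac\sqrt{\frac{\gamma-b^2}{\gamma-c^2}}\right).
$$
In the second case $d>0$ and $\gamma>b^2+c^2$, so $t$ is well defined.

**Lemma 3.2.** *Let $f_c(y)=\max_{0\le w\le y}\bigl(c\sqrt{1-w^2}+dw\bigr)$, and define $f_b$ in the same way.*

(i) *If $x,y\in[0,1]$ satisfy $ax\le f_c(y)$ and $ay\le f_b(x)$, then $x\le\Phi(a,b,c,d)$.*

(ii) *There is a $2\times2$ matrix $M$ with $|m_{12}|\le b$, $|m_{21}|\le c$, $|m_{22}|\le d$ and $s_1(M)\ge\max\{a,d\}$ whose leading left singular vector $u$ has $|u_2|=\Phi(a,b,c,d)$. Moreover, either $s_2(M)=0$ or $s_2(M)<d<a$.*

We call $M$ the *extremal block* for $(a,b,c,d)$.

*Proof.* Consider the first case in the definition of $\Phi$. Part (i) follows from $f_c\le\sqrt{c^2+d^2}$. For (ii), take $M=\operatorname{diag}(a,0)$ if $c=d=0$. Otherwise take
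$$
M=\begin{bmatrix}\omega c&\omega d\\ c&d\end{bmatrix},\qquad \omega=\Bigl(\max\Bigl\{0,\frac{a^2}{c^2+d^2}-1\Bigr\}\Bigr)^{1/2}.
$$
The case assumption gives $\omega d\le b$. This matrix has rank one and norm $\max\{a,\sqrt{c^2+d^2}\}$, and $|u_2|=(1+\omega^2)^{-1/2}=\Phi$.

In the second case, let $M=\begin{bmatrix}\alpha&b\\ c&d\end{bmatrix}$. For $\alpha=bc/d$ its norm is $\sqrt{(b^2+d^2)(c^2+d^2)}/d<a$. Increase $\alpha$ until $\|M\|=a$; then $\det M>0$. Since $M$ is entrywise nonnegative, there are nonnegative unit vectors with $Mv=au$ and $M^Tu=av$. Multiplying by the adjugates gives
$$
a(du_1-bu_2)=v_1\det M\ge0,\qquad a(dv_1-cv_2)=u_1\det M\ge0.
$$
The derivative of $c\cos\phi+d\sin\phi$ decreases on $[0,\pi/2]$, and we have just shown that it is nonnegative at $\sin\phi=v_2$. Hence $f_c(v_2)=cv_1+dv_2=au_2$. Similarly, $f_b(u_2)=av_2$.

Both functions satisfy $f(y)-f(y')\le d(y-y')_+$, because $\sqrt{1-w^2}$ is decreasing. The hypotheses of (i) therefore give
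$$
a(x-u_2)_+\le d(y-v_2)_+,\qquad a(y-v_2)_+\le d(x-u_2)_+ .
$$
Since $d<a$, it follows that $x\le u_2$.

It remains to compute $u_2$. The equation $\det(a^2I-MM^T)=0$ is equivalent to
$$
(\gamma\alpha+bcd)^2=a^2(\gamma-b^2)(\gamma-c^2).
$$
The second row of $MM^Tu=a^2u$ reads $(c\alpha+bd)u_1=(\gamma-c^2)u_2$. Eliminating $\alpha$ gives $u_2/u_1=t$, so $u_2=\Phi$. This proves (i).

If $(b,c)\ne(0,0)$, then $\alpha<a$ and $s_2(M)=(\alpha d-bc)/a<d$, which proves (ii). If $b=c=0$, use $\operatorname{diag}(a,0)$ instead. ∎

Our lower bounds use direct sums of block matrices. In such a sum we list the leading coordinates of all summands first, and append zeros to reach size $N$. The leading block can then be diagonalized, as (1.2) requires, without changing the angles or (2.1).

**Theorem 3.3.** *Every member of $\mathcal K$ satisfies*
$$
\sin\theta_j\le\min_{1\le i\le j}\Phi(a_i,b_1,c_1,d_{j+1-i}),\qquad 1\le j\le k. \tag{3.3}
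$$
*For $j=1$, equality holds for some member of $\mathcal K$. If $a_1>d_1$ and the sequences $(b_i)$ and $(c_i)$ are constant, then for each $j$ equality holds for some member of $\mathcal K$.*

*Proof.* Apply Lemma 3.1 with $p=i-1$ and $q=j-i$, and set $(a,b,c,d)=(a_i,b_1,c_1,d_{j+1-i})$. By (3.1) and (3.2),
$$
a\|X\|\le\|X\Sigma\|\le f_c(\|Y\|),\qquad a\|Y\|\le\|Y\Sigma\|\le f_b(\|X\|). \tag{3.4}
$$
Since $\sin\theta_j\le\|X\|$, Lemma 3.2(i) gives (3.3).

Next form the direct sum of the extremal blocks for $(a_i,b_i,c_i,d_i)$, $1\le i\le k$. We call it the *aligned sum*. A nonzero second singular value of block $l$ is less than $\min\{a_l,d_l\}$. By the monotonicity of the data, $\min\{a_l,d_l\}\le\max\{a_i,d_i\}$ for every $i$. Hence the $k$ largest singular values of the sum are the first singular values of the blocks, and $\sigma_k>\sigma_{k+1}$. The aligned sum therefore belongs to $\mathcal K$, and its sines are the numbers $\Phi(a_i,b_i,c_i,d_i)$. This gives equality for $j=1$.

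For the last statement, use the extremal blocks for $(a_i,b_1,c_1,d_{j+1-i})$, $i\le j$, and the blocks $\operatorname{diag}(a_i,0)$, $i>j$. All second singular values are at most $d_1<a_1$, so the sum belongs to $\mathcal K$. Its sines are the $j$ numbers in (3.3) and $k-j$ zeros. The $j$th largest of them is the minimum in (3.3). ∎

For $j=1$, Theorem 3.3 is the best possible form of (1.3). Indeed, if $a>d$, then
$$
\Phi(a,b,c,d)\le\frac{ac+bd}{a^2-d^2}, \tag{3.5}
$$
and the inequality is strict unless $d=0$ or $b=c=0$. To see this, apply (3.4) to the extremal block and use $f_c(y)\le c+dy$, which is strict when $c,d,y>0$, together with its analogue for $f_b$.

The case $k=1$ also shows that $\Phi$ is nondecreasing in $b$ and $c$, since it is a maximum over a class that grows with them.

### 3.2. Sums of Angles

We now use all the singular values of $B$ and $C$. For $a>d$ define
$$
g(a,b,c,d)=\frac{\min\{1,c/a\}+(d/a)\min\{1,b/a\}}{1-d^2/a^2},
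$$
and put $g=\infty$ for $a\le d$. When $a>d$ and $b,c\le a$, this is the right side of (3.5). The function $g$ is nonincreasing in $a$ and nondecreasing in $b,c,d$.

**Theorem 3.4.** *Let $p,q\ge0$ and $m\ge1$ satisfy $p+q+m\le k$ and $a_{p+1}>d_{q+1}$. Every member of $\mathcal K$ satisfies*
$$
\sum_{j=1}^m\sin\theta_{p+q+j}\le\sum_{j=1}^m\left[\psi\!\left(\frac{a_{p+j}c_j}{a_{p+j}^2-d_{q+j}^2}\right)+\psi\!\left(\frac{d_{q+j}b_j}{a_{p+j}^2-d_{q+j}^2}\right)\right] \tag{3.6}
$$
*and*
$$
\sum_{j=1}^m\sin\theta_{p+q+j}\le4\sum_{j=1}^m\psi\bigl(g(a_{p+j},b_j,c_j,d_{q+j})\bigr). \tag{3.7}
$$

*Proof.* We compress the equations of Lemma 3.1 to size $m$, derive a determinant inequality, and then estimate the singular values that appear in it.

*Compression.* Eliminating $Y$ from (3.1) gives
$$
X\Sigma^2-D'D'^TX=R_1\Sigma+D'R_2. \tag{3.8}
$$
Let $x_j=s_j(X)$ and $\Xi=\operatorname{diag}(x_1,\dots,x_m)$. Let $P$ and $Z$ contain the first $m$ left and right singular vectors of $X$, so that $XZ=P\Xi$ and $P^TX=\Xi Z^T$. Define
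$$
T=(Z^T\Sigma^2Z)^{1/2},\quad \widetilde Z=\Sigma ZT^{-1},\quad E=P^TD',\quad L=EE^T,\quad S=T^2-L.
$$
The columns of $\widetilde Z$ are orthonormal. By interlacing,
$$
s_j(T^{-1})\le1/a_{p+j},\qquad s_j(E)\le d_{q+j}. \tag{3.9}
$$
In particular, $S$ is positive definite. Put
$$
F=P^TR_1\widetilde ZT^{-1},\qquad G=R_2ZT^{-1},\qquad J=T^2S^{-1}=(I-LT^{-2})^{-1}.
$$
Multiplying (3.8) by $P^T$ on the left and by $Z$ on the right gives $\Xi T^2-L\Xi=FT^2+EGT$. Therefore
$$
H:=(\Xi T^2-L\Xi)S^{-1}=FJ+EGT^{-1}J. \tag{3.10}
$$

*The determinant inequality.* The matrix $\Omega=\Xi L-L\Xi$ is skew-symmetric, and $H=\Xi+\Omega S^{-1}$. The nonzero eigenvalues of a real skew-symmetric matrix are purely imaginary and occur in conjugate pairs. Hence
$$
\det(I-\Xi+H)=\det\bigl(I+S^{-1/2}\Omega S^{-1/2}\bigr)\ge1.
$$
On the other hand, for any $m\times m$ matrix $H$ and $x_1<1$, facts (F1) and (F2), with $f(y)=\log(1+y)$, give
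$$
|\det(I-\Xi+H)|=\det(I-\Xi)\,\bigl|\det\bigl(I+(I-\Xi)^{-1}H\bigr)\bigr|\le\prod_{j=1}^m\bigl(1-x_j+s_j(H)\bigr).
$$
By continuity in $\Xi$, the outer inequality also holds when $x_1=1$. It follows that
$$
\sum_{j=1}^m\log\bigl(1-x_j+s_j(H)\bigr)\ge0.
$$
For $y\ge0$, the maximum of $x+\log(1-x+y)$ over $0\le x\le1$ occurs at $x=\min\{1,y\}$ and equals $\psi(y)$. We conclude that
$$
\sum_{j=1}^mx_j\le\sum_{j=1}^m\psi(s_j(H)). \tag{3.11}
$$

*The singular values of $H$.* Let $\rho_j=d_{q+j}/a_{p+j}$. This sequence is nonincreasing, and $\rho_1<1$. By (3.9) and (F2), $s(LT^{-2})\prec_{\log}(\rho_j^2)$. By (F1),
$$
1\le s_{m+1-j}(I-LT^{-2})+s_j(LT^{-2}),
$$
so $s_j(J)\le(1-s_j(LT^{-2}))^{-1}$. Applying (F2) with $f(y)=-\log(1-y)$ now gives $s(J)\prec_{\log}\bigl((1-\rho_j^2)^{-1}\bigr)$.

Apply (F3) to the sum in (3.10), and then (F2) to each product. With (3.11), this yields
$$
\sum_{j=1}^mx_j\le\sum_{j=1}^m\left[\psi\!\left(\frac{s_j(F)}{1-\rho_j^2}\right)+\psi\!\left(\frac{\rho_js_j(G)}{1-\rho_j^2}\right)\right]. \tag{3.12}
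$$
We have $s(F)\prec_{\log}(c_j/a_{p+j})$ and $s(G)\prec_{\log}(b_j/a_{p+j})$. Since $\sin\theta_{p+q+j}\le x_j$, one more application of (F2) proves (3.6).

To prove (3.7), use (3.1) to write
$$
F=\Xi-EY\widetilde ZT^{-1},\qquad G=Y\widetilde Z-D'^TXZT^{-1}.
$$
Thus $\|F\|,\|G\|\le2$. With $i=\lceil j/2\rceil$, fact (F1) then gives
$$
s_j(F)\le2\min\{1,c_i/a_{p+i}\},\qquad s_j(G)\le2\min\{1,b_i/a_{p+i}\}.
$$
Also $\rho_j\le\rho_i$, and $\psi(2y)+\psi(2y')\le2\psi(y+y')$ by concavity. The $j$th term of (3.12) is therefore at most $2\psi(g(a_{p+i},b_i,c_i,d_{q+i}))$. Each $i$ occurs at most twice, which proves (3.7). ∎

This proof does not use (3.2), so it also covers the residual setting of Wedin [14]. Let $\widetilde K=K+\Delta$, with SVD partitioned as in (1.1). Then $X=\widetilde U_0^TU_k$ and $Y=\widetilde V_0^TV_k$ satisfy (3.1) with
$$
D'=\widetilde\Sigma_0,\qquad R_1=-\widetilde U_0^T\Delta V_k,\qquad R_2=-\widetilde V_0^T\Delta^TU_k.
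$$
If $\sigma_k>\widetilde\sigma_{k+1}$, the angles between the ranges of $U_k$ and $\widetilde U_k$ therefore satisfy (3.6) with $p=q=0$, $a_j=\sigma_{k+1-j}$, $d_j=\widetilde\sigma_{k+j}$, $c_j=s_j(\Delta V_k)$ and $b_j=s_j(\Delta^TU_k)$.

### 3.3. The Worst Case in Every Norm

The logarithm in $\psi$ cannot be removed. The next lemma shows that off-diagonal blocks of rank one can produce logarithmically many large angles.

**Lemma 3.5.** *Let $a>d\ge0$, $b,c\ge0$ and $u=g(a,b,c,d)\ge1$. Let $\ell$ be an integer with $1\le\ell\le1+\frac16\log u$. There is a $2\ell\times2\ell$ matrix, partitioned as in (1.2) with $k=\ell$, such that:*

- *$B$ and $C$ have rank at most one, and $\|B\|\le b$, $\|C\|\le c$, $\|D\|\le d$;*
- *$\sigma_\ell\ge a$ and $\sigma_{\ell+1}\le d$;*
- *$\sin\theta_\ell\ge1/6$.*

*Proof.* We first show that, for all $a>0$ and $b,c,d\ge0$,
$$
\Phi(a,b,c,d)\ge\tfrac14\min\{1,g(a,b,c,d)\}. \tag{3.13}
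$$
If $a\le d$, then $\Phi=1$. Otherwise let $\rho=d/a$ and write $g=g'+g''$, where $g'=a\min\{c,a\}/\gamma$ and $g''=d\min\{b,a\}/\gamma$.

For the arguments $(a,0,c,d)$, the definition of $\Phi$ gives $\Phi=1$, or $\Phi=g'$ (when $d=0$), or $t\ge g'$. For $(a,b,0,d)$, it gives either $t\ge g''$ or
$$
\Phi=\rho\ge\tfrac12\min\{1,\rho/(1-\rho^2)\}\ge\tfrac12\min\{1,g''\}.
$$
Since $t/\sqrt{1+t^2}\ge\frac12\min\{1,t\}$ and $\Phi$ is nondecreasing in $b$ and $c$, inequality (3.13) follows. The extremal block now proves the lemma for $\ell=1$.

Let $\ell\ge2$. Then $u\ge e^{6(\ell-1)}\ge4\cdot81^{\ell-1}$. Put $\mu=\max\{b,c\}$ and $\epsilon_i=81^{i-1}(1-\rho^2)$ for $1\le i\le\ell$. The definition of $g$ gives
$$
\epsilon_\ell\le\tfrac14(1-\rho^2)u\le\tfrac12\min\{1,\mu/a\}.
$$
Thus $\lambda_i=\sqrt{1-\epsilon_i}$ lies in $[2^{-1/2},\rho]$. Set
$$
\Lambda=\operatorname{diag}(\lambda_i),\quad \Sigma=\sqrt{ad}\,\Lambda^{-1/2},\quad D=\sqrt{ad}\,\Lambda^{1/2},\quad w=(\sqrt{\epsilon_i})_{i\le\ell}.
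$$
The diagonal entries of $\Sigma$ lie in $[a,2^{1/4}a]$, and $\|D\|=d$. Define the symmetric matrices
$$
X=\left[\frac{\sqrt{\epsilon_i\epsilon_j}}{2(1-\lambda_i\lambda_j)}\right]_{i,j\le\ell},\qquad Y=\Lambda^{1/2}X\Lambda^{1/2}.
$$
The diagonal entries of $X$ equal $1/2$. For $i<j$ we have $1-\lambda_i\lambda_j\ge1-\lambda_j\ge\epsilon_j/2$, so $0\le X_{ij}\le9^{-(j-i)}$. By Gershgorin's theorem, the eigenvalues of $X$ lie in $[\frac14,\frac34]$. Those of $Y$ therefore lie in $[\frac1{4\sqrt2},\frac34]$. Since $X-\Lambda X\Lambda=\frac12ww^T$, we also have
$$
Y\Sigma=DX,\qquad X\Sigma-DY=\tfrac12ww^T\Sigma.
$$

Let $X_1=(I-X^2)^{1/2}$, $Y_1=(I-Y^2)^{1/2}$ and $C=\frac12ww^T\Sigma Y_1^{-1}$, and put
$$
M=\begin{bmatrix}X_1\Sigma Y_1^{-1}&0\\ C&D\end{bmatrix},\qquad U=\begin{bmatrix}X_1\\ X\end{bmatrix},\qquad V=\begin{bmatrix}Y_1\\ Y\end{bmatrix}.
$$
Then $U$ and $V$ have orthonormal columns, and $MV=U\Sigma$. The matrix $M^TU-V\Sigma$ has zero lower block and is annihilated by $V^T$. Since $Y_1$ is invertible, it vanishes. Moreover, $s_{\ell+1}(M)\le\|D\|=d<a$, so $U$ and $V$ span the dominant singular subspaces of $M$.

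The left and right sines are the eigenvalues of $X$ and $Y$, and all of them exceed $1/6$. Finally, $\|w\|^2\le\frac{81}{80}\epsilon_\ell$ gives
$$
\|C\|\le\frac12\cdot\frac{81\mu}{160a}\cdot2^{1/4}a\cdot\frac4{\sqrt7}<\mu.
$$
Take $M$ if $\mu=c$, and $M^T$ otherwise. ∎

We can now describe the worst case for arbitrary data. Let $\nu$ be the least $i\in\{0,\dots,k-1\}$ such that
$$
\sum_{j=1}^k\log_+g(a_{i+1},b_j,c_j,d_{i+1})\le i, \tag{3.14}
$$
and let $\nu=k$ if there is no such $i$. With $g_j=g(a_j,b_j,c_j,d_j)$, define the nonincreasing vector $h$ by
$$
h_j=\begin{cases}1,&j\le\nu,\\ \min\{1,g_j\},&\nu<j\le k.\end{cases}
$$

**Theorem 3.6.** *Let $N\ge2k$. For a unitarily invariant norm, let $\mathcal E=\sup_{\mathcal K}\|(\sin\theta_j)_{j\le k}\|_{\rm ui}$.*

(i) *For all data,*
$$
\tfrac1{40}\|h\|_{\rm ui}\le\mathcal E\le10\,\|h\|_{\rm ui}.
$$

(ii) *If $a_1>d_1$ and $b_j,c_j$ are replaced by $\varepsilon b_j,\varepsilon c_j$, then as $\varepsilon\downarrow0$,*
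$$
\mathcal E=\varepsilon\left\|\left(\frac{a_jc_j+b_jd_j}{a_j^2-d_j^2}\right)_{j\le k}\right\|_{\rm ui}+O(\varepsilon^3).
$$
*The first term on the right is an upper bound for every $\varepsilon>0$.*

*Proof.* We begin with the upper bound in (i). Let $m\le k$. If $m\le2\nu$, then $\sum_{j\le m}\sin\theta_j\le m\le2\sum_{j\le m}h_j$.

If $m>2\nu$, then (3.14) holds for $i=\nu$, so $a_{\nu+1}>d_{\nu+1}$. Bound the first $2\nu$ sines by one, and apply (3.7) with $p=q=\nu$ to the others. By the monotonicity of $g$,
$$
\begin{aligned}
\sum_{j=1}^m\sin\theta_j&\le2\nu+4\sum_{j=1}^{m-2\nu}\bigl[\min\{1,g_j\}+\log_+g(a_{\nu+1},b_j,c_j,d_{\nu+1})\bigr]\\
&\le6\nu+4\sum_{j=1}^mh_j\le10\sum_{j=1}^mh_j.
\end{aligned}
$$
Fact (F4) gives $\mathcal E\le10\|h\|_{\rm ui}$.

For the lower bound, the aligned sum and (3.13) give
$$
\|(\min\{1,g_j\})_{j\le k}\|_{\rm ui}\le4\mathcal E. \tag{3.15}
$$
If $\nu=0$ or $a_\nu\le d_\nu$, the vector on the left is $h$, and we are done.

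Otherwise let $u_j=g(a_\nu,b_j,c_j,d_\nu)$. Since (3.14) fails for $i=\nu-1$, we have $\sum_j\log_+u_j>\nu-1$. By integrality,
$$
6\sum_{j:\,u_j>1}\bigl(1+\lfloor\tfrac16\log u_j\rfloor\bigr)\ge\nu.
$$
For the indices with $u_j>1$, we can therefore choose integers $0\le\ell_j\le1+\frac16\log u_j$ whose sum is $\ell=\lceil\nu/6\rceil\le\nu$. For each $\ell_j\ge1$, take the matrix of Lemma 3.5 of size $2\ell_j$ for $(a_\nu,b_j,c_j,d_\nu)$. Form the direct sum of these matrices and $k-\ell$ copies of $\operatorname{diag}(a_k,0)$.

This sum has $\ell$ singular values that are at least $a_\nu$, and $k-\ell$ further ones equal to $a_k$. The rest are at most $d_\nu<a_\nu$. Its block $D$ has rank at most $\ell\le\nu$ and norm at most $d_\nu$. Summand $j$ contributes at most one nonzero singular value to each of $B$ and $C$, bounded by $b_j$ and $c_j$ respectively. Hence (2.1) holds, and $\ell$ of the sines are at least $1/6$.

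Let $\mathbf 1_i$ denote $i$ ones followed by $k-i$ zeros. We have shown that
$$
\|\mathbf 1_\nu\|_{\rm ui}\le6\|\mathbf 1_\ell\|_{\rm ui}\le36\mathcal E.
$$
Adding (3.15) gives $\|h\|_{\rm ui}\le40\mathcal E$.

In (ii), the upper bound follows from (3.6) with $p=q=0$, the inequality $\psi(y)\le y$, and (F4). For the lower bound use the aligned sum. By the definition of $\Phi$, in its second case if $d_j>0$ and in its first case if $d_j=0$,
$$
\Phi(a_j,\varepsilon b_j,\varepsilon c_j,d_j)=\varepsilon\,\frac{a_jc_j+b_jd_j}{a_j^2-d_j^2}+O(\varepsilon^3).
$$
This proves (ii). ∎

Up to constants, the worst case thus has the size of $\nu$ right angles followed by the first-order errors $g_j$, capped at one. Condition (3.14) balances the number of directions near the truncation index against the number that $B$ and $C$ are able to rotate.

### 3.4. Pseudoinverse and Solution

The bounds of [7, Theorems 3.2 and 3.3] contain the ratios $\sigma_1/\widehat\sigma_k$ and $\sigma_1/\sigma_k$, which are large for ill-posed problems. They can be avoided because $\widehat\Sigma_k$ equals $\widehat U_k^TK\widehat V_k$ exactly.

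**Theorem 3.7.** *Consider (1.1) and (1.2) with $\sigma_k>0$. Suppose that the tangents $t_U,t_V$ of the largest left and right canonical angles are finite. Let $\rho=\sigma_{k+1}/\sigma_k$, and assume that $\kappa=\rho t_Ut_V<1$. Then*
$$
\frac{\|K_{\rm TSVD}^\dagger-\widehat K_{\rm TSVD}^\dagger\|}{\|K_{\rm TSVD}^\dagger\|}\le\frac1{1-\kappa}\left\|\begin{bmatrix}\kappa&t_U\\ t_V&t_Ut_V\end{bmatrix}\right\|. \tag{3.16}
$$
*If $\tau=\max\{t_U,t_V\}<1$, the right side is at most $\tau/(1-\tau)$.*

*Suppose also that $\mathbf x_{\rm TSVD}\ne0$, and put*
$$
\eta=\frac{\|\mathbf d-K\mathbf x_{\rm TSVD}\|}{\sigma_k\|\mathbf x_{\rm TSVD}\|},\qquad\zeta=\frac{t_U(\eta+\rho t_V)}{1-\kappa}.
$$
*Then*
$$
\frac{\|\mathbf x_{\rm TSVD}-\widehat K_{\rm TSVD}^\dagger\mathbf d\|}{\|\mathbf x_{\rm TSVD}\|}\le\sqrt{\zeta^2+t_V^2(1+\zeta)^2}. \tag{3.17}
$$
*Both (3.16) and (3.17) are attained for all admissible $\rho,t_U,t_V,\eta$.*

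*Proof.* Write $\widehat U_k=(U_k+U_0X)Q_1$ and $\widehat V_k=(V_k+V_0Y)Q_2$. Here $Q_1=U_k^T\widehat U_k$ and $Q_2=V_k^T\widehat V_k$ are invertible, $\|X\|=t_U$ and $\|Y\|=t_V$. Then
$$
\widehat\Sigma_k=Q_1^T(\Sigma_k+X^T\Sigma_0Y)Q_2.
$$
Since $\kappa<1$, the inverse $\Gamma=(\Sigma_k+X^T\Sigma_0Y)^{-1}$ exists and $\|\Gamma\|\le1/(\sigma_k(1-\kappa))$. The factors $Q_1,Q_2$ cancel in the pseudoinverse:
$$
\widehat K_{\rm TSVD}^\dagger=(V_k+V_0Y)\,\Gamma\,(U_k+U_0X)^T.
$$
In the singular bases of $K$, the difference $\widehat K_{\rm TSVD}^\dagger-K_{\rm TSVD}^\dagger$ is therefore
$$
\begin{bmatrix}-\Gamma X^T\Sigma_0Y\Sigma_k^{-1}&\Gamma X^T\\ Y\Gamma&Y\Gamma X^T\end{bmatrix}.
$$
Replacing each block by a bound on its norm gives (3.16). For $\tau<1$, the right side of (3.16) is at most $(\tau^2+\tau)/(1-\tau^2)=\tau/(1-\tau)$.

Next let $\xi=V_k^T\mathbf x_{\rm TSVD}$ and $\beta=U_0^T\mathbf d$, so that $\|\beta\|=\eta\sigma_k\|\xi\|$. Then
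$$
\widehat K_{\rm TSVD}^\dagger\mathbf d=(V_k+V_0Y)(\xi+z),\qquad z=\Gamma X^T(\beta-\Sigma_0Y\xi),
$$
and $\|z\|\le\zeta\|\xi\|$. The squared error is $\|z\|^2+\|Y(\xi+z)\|^2$, which gives (3.17).

Equality holds in both bounds for $k=1$, $K=\operatorname{diag}(1,\rho)$, $X=t_U$, $Y=-t_V$ and $\mathbf d=(1,\eta)^T$. ∎

Theorem 3.3 supplies bounds on $t_U$ and $t_V$, and $\rho$ may be replaced by one whenever $t_Ut_V<1$.

## 4. Examples

In this section we compare the new bounds with (1.3) in two situations. We then show that the Kronecker method itself can produce the matrices used in the lower bounds.

### 4.1. Singular Values Without a Gap

Suppose that $\|K-K_1\|\le\varepsilon$ with $0<\varepsilon<s_k(K_1)$, and that the first $2k$ singular values of $K_1$ have constant spacing $\delta>0$. We may take
$$
a_j=s_{k+1-j}(K_1)-\varepsilon,\qquad d_j=s_{k+j}(K_1)+\varepsilon,\qquad b_j=c_j=\varepsilon.
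$$
With these data, (1.3) gives no information once $\varepsilon\ge\delta/3$. In contrast, (3.3) and (3.5) give $\sin\theta_j\le\varepsilon/(j\delta-2\varepsilon)$ whenever $j\delta>2\varepsilon$. Capping this bound at one and comparing the sum with an integral, we obtain
$$
\sum_{j=1}^k\sin^2\theta_j\le\frac{4\varepsilon}{\delta},
$$
independently of $k$.

### 4.2. Off-Diagonal Blocks of Low Rank

Suppose that $B$ and $C$ have rank at most $r$ and norm at most $\varepsilon$, and that $0<\delta=\sigma_k-\|D\|\le\varepsilon$. Wedin's theorem bounds $\sum_j\sin\theta_j$ by $r\varepsilon/\delta$. Inequality (1.4) gives
$$
\sum_{j=1}^k\sin\theta_j\le2r\left(1+\log\frac\varepsilon\delta\right).
$$
For $r=1$ and $\varepsilon/\delta=1000$, the bound falls from $1000$ to less than $16$.

### 4.3. Realization by the Kronecker Method

Let $M$ be any $2k\times2k$ matrix with leading $k\times k$ block $A$, and take $n=2k+1$. Embed $M$ in an $n^2\times n^2$ matrix by placing its $j$th leading coordinate at $e_1\otimes e_j$ and its $j$th trailing coordinate at $e_{1+j}\otimes e_{k+1+j}$. Add a diagonal entry $\omega$ at $e_1\otimes e_{k+1}$.

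The result is the sum of $e_1e_1^T\otimes\operatorname{diag}(A,\omega,0)$ and other Kronecker products. Both factors of each of the others are Frobenius-orthogonal to the corresponding factors of this first term. For large $\omega$, the first term is therefore $K_1$.

With truncation index $k+1$, and a suitable resolution of ties if $A$ is singular, the method of [7] selects the span of $e_1\otimes e_1,\dots,e_1\otimes e_{k+1}$. Its canonical angles are those of $M$ together with one zero.

## 5. Related Work

We review the results closest to ours and identify the ideas taken from them.

### 5.1. Bounds with a Single Gap

The coupled equations (3.1), with $p=q=0$, go back to Wedin [14]. His theorem covers all unitarily invariant norms and is linear in the reciprocal of the smallest gap. Li, Truhar and Zhang [9] give a recent treatment of these equations. Fierro and Bunch [5] bounded the subspaces of URV and ULV decompositions, and (1.3) is modeled on their work.

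Cai and Zhang [3] proved separate left and right bounds in the spectral and Frobenius norms. They showed these to be optimal within a factor $8\sqrt{10}$ when $\widehat\sigma_k^2>\|B\|^2+\|C\|^2+\|D\|^2$. Their upper bounds follow from Theorem 3.4 with $a_j=\widehat\sigma_k$ and $d_j=\|D\|$. They also test sharpness with $2\times2$ blocks. Their lower bounds apply to all estimators, a question we do not address. Lyu and Wang [10] obtain residual forms of such bounds from an exact Hadamard product formula.

### 5.2. Bounds with Several Gaps

Davis and Kahan [4] compared subspaces of different dimensions, which allows a larger gap to be used. Lemma 3.1 applies that idea on both sides. Compression to the singular vectors of the angle matrix is also a technique of theirs.

Nakatsukasa [11] exploits two gaps for Ritz vectors and approximate singular vectors, and Lyu and Wang [10] bound each perturbed singular vector using its own gap. Jirak and Wahl [8] use many eigenvalue gaps in Hilbert–Schmidt bounds, under blockwise assumptions on the perturbation. To our knowledge, the exact formula (3.3), the determinant argument for (3.6), and the two-sided estimate of Theorem 3.6 are new.

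### 5.3. Displacement Structure

Equation (3.8) is a Sylvester equation. When its right side has low rank, the bounds of Beckermann and Townsend [1] give singular value decay at a rate that depends logarithmically on the relative gap. The appearance of a logarithm in Section 4.2 is thus anticipated by their work. Townsend and Wilber [12] treat right sides with decaying singular values, with a prefactor proportional to the reciprocal relative gap. Theorem 3.4 assumes neither low rank nor decay.

The matrix $X$ in Lemma 3.5 is a Gram matrix of normalized Szegő kernels, up to a factor of two. The near-orthogonality of these kernels at geometrically spaced points is classical.

### 5.4. TSVD Solutions

Fierro and Hansen [6] estimated the error of solutions computed from rank-revealing decompositions in terms of subspace angles. Theorem 3.7 takes the same viewpoint. It allows both off-diagonal blocks to be nonzero and gives bounds that are attained.

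## 6. Concluding Remarks

We have determined, up to absolute constants, the worst-case subspace error of an approximate TSVD in every unitarily invariant norm, for arbitrary data (2.1) with $N\ge2k$. When there is a gap, the upper bound (3.6) is asymptotically exact for small off-diagonal blocks. For angles below $\pi/4$, the pseudoinverse and solution errors can be bounded without the condition number.

Two questions remain open. We have not optimized the constants $1/40$ and $10$. Also, for $j>1$ we have proved (3.3) to be exact only when there is a gap and $B$, $C$ are constrained in norm alone; the exact worst case of such an angle for general data is not determined here.
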